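# ℓ₁ PENALTY WEIGHTS, LOGARITHMIC RISK, AND A HALF-LOGARITHM THRESHOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We examine how far the supremum-norm weights can be reduced in the $\ell_1$ risk bound of Barron, Huang, Li and Luo for estimating a log-density from $n$ observations and a dictionary of $p$ bounded functions. When $p\ge 2000n$, no estimator satisfies such a bound, with a small remainder, for the $L_2$ weights they suggest. Empirical $L_2$ weights do become information-theoretically valid when a supremum-norm term with a logarithmic multiplier is added.

We then weight each term by its norm under both the reference and the target distribution. For a fixed weighted $\ell_1$ radius $V$ and $n^2\le p\le e^{n^\kappa}$, $\kappa<1$, we find the minimax Bhattacharyya risk for the least favorable dictionary. With $N=n/\log p$ and $L_q$ weights, $2\le q<\infty$, it is asymptotic to $[V/((q-1)\log N)]^q$. For Orlicz weights whose Young function $e^{\Psi}$ outgrows every power and has $\Psi(c\Psi(x))/\log x\to\beta$ for all $c>0$, it is $N^{-\beta/(1+\beta)+o(1)}$ if $\beta\le1$, and of the original order $V/\sqrt N$ if $\beta>1$. The threshold is thus a functional square root of the logarithm.

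## 1. INTRODUCTION

A penalty that can be read as a description length leads to a bound on statistical risk. Barron and Cover (1991) established this for countable families. Barron, Huang, Li and Luo (2008) extended it to uncountable ones, with the $\ell_1$ penalty on a log-density as the principal example.

In that example there is a known reference distribution $P_0$ and a dictionary $\mathcal H$ of $p$ bounded functions. To $f=f_\theta=\sum_h\theta_hh$ corresponds the distribution $P_f$ with density $p_f=e^f/c_f$ relative to $P_0$. From $n$ independent observations, the $\ell_1$ penalized likelihood estimator attains

$$
E\,d(p_*,p_{\hat f})\le\inf_\theta\Big\{D(p_*\|p_{f_\theta})+\lambda\sum_h|\theta_h|\,\|h\|_\infty\Big\}+O\Big(\frac{\log p}{n}\Big),\tag{1}
$$

with $\lambda$ of order $\sqrt{(\log p)/n}$. Here $p_*$ is the target, $D$ is Kullback divergence and $d$ is Bhattacharyya divergence.

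The weight $\|h\|_\infty$ is wasteful for a localized term, such as the indicator of a short interval. In their Section 4, Barron et al. observe that their calculation points to $L_2$ weights, taken under the normalized geometric mean of the target and the candidate. They propose the empirical $L_2$ norm as a practical substitute and leave its justification open. For least squares, weights of $L_2$ type do suffice (Huang, Cheang and Barron 2008).

We ask which weights can stand in (1) for any estimator at all. We find that finite moments of every order are not enough to give a polynomial rate.

1.1. **Setting.** Write $Ph$ for an expectation and $\|h\|_n^2=\frac1n\sum_ih^2(X_i)$. The affinity of two densities is $A(p_1,p_2)=P_0\sqrt{p_1p_2}$, and $d=-2\log A\le D$. An estimator may return any density. Logarithms are natural.

Call $\psi$ *admissible* if it is convex and strictly increasing on $[0,\infty)$, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(x)\ge x^2$ for $x\ge1$. Put $\Psi=\log\psi$ and
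$$\|h\|_{\psi,P}=\inf\{a>0:P\psi(|h|/a)\le1\}.$$
This norm is at most $\|h\|_\infty$, and for $\psi(x)=x^q$ it is the $L_q(P)$ norm. An indicator has $\|1_B\|_{\psi,P}=1/\psi^{-1}(1/P(B))$. If $\|h\|_{\psi,P}\le a$, then convexity and Markov's inequality give, for $x>0$,

$$
P|h|\le a,\qquad Ph^2\le2a^2,\qquad P\{|h|>ax\}\le\frac1{\psi(x)},\qquad P(|h|-ax)_+\le\frac{ax}{\psi(x)}.\tag{2}
$$

1.2. **The conclusions.** Section 2 shows that empirical $L_2$ weights are valid if one adds to them a term of order $\|h\|_\infty\sqrt{\log(2pn)/n}$. Section 3 shows that, for large dictionaries, no estimator can do without a term of this order. Indeed, with $L_q$ weights under the target alone, or under the reference alone, arbitrarily small weighted $\ell_1$ balls can have minimax risk at least $1/8$.

It is then natural to charge each term its norm under both distributions. Define

$$
\mathcal F_\psi(V)=\Big\{f=f_\theta:\ \sum_h|\theta_h|\max\big(\|h\|_{\psi,P_0},\|h\|_{\psi,P_f}\big)\le V\Big\},
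$$

$$
R_n(\psi,V)=\sup_{P_0,\mathcal H}\ \inf_{\hat p}\ \sup_{f\in\mathcal F_\psi(V)}E_f\,d(p_f,\hat p).
$$

The outer supremum is over reference distributions and dictionaries of at most $p$ bounded functions, with no restriction on the size of their bounds. In asymptotic statements $\psi$ and $V>0$ are fixed, $N=n/\log p$, and

$$
n^2\le p\le e^{n^\kappa}\quad\text{for a fixed }\kappa<1.\tag{3}
$$

Our main results, in Section 5, evaluate $R_n$. For $L_2$ weights it is asymptotic to $V^2/\log^2N$, whereas (1) gives order $V/\sqrt N$ for supremum weights. The logarithmic rate, with its exact constant, already occurs for dyadic intervals under the uniform reference. Between these extremes the rate is governed by $\Psi\circ\Psi$, with the transition at $\Psi\circ\Psi\sim\log$. The upper bounds are attained by a convex procedure given in Section 4.

The composition arises because the tail condition is used twice. Roughly, a set of target mass $e^{-\Psi(\tau)}$ can have its density raised by the factor $e^\tau$ at bounded cost. Its subsets have reference mass below $e^{-\tau}$. When $\tau=\Psi(x)$, nearly $x$ of them can therefore be lowered again, also at bounded cost. Until the sample locates these subsets, a mass of about $e^{-\Psi(\Psi(x))}$ cannot be placed.

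1.3. **Earlier work.** The closest results are upper bounds in probability. Dudík, Phillips and Schapire (2007) show that $\ell_1$ penalized likelihood performs well whenever the weights exceed the errors in the sample means of the terms. We use their basic inequality in Section 4. Van de Geer (2008) treats empirical $L_2$ weights under a bound on the ratio of supremum norm to $L_2$ norm.

Variance-sensitive weights for quadratic density criteria appear in Bunea, Tsybakov and Wegkamp (2007) and Bertin, Le Pennec and Rivoirard (2011). The form of the weights in Section 2 is that of an empirical Bernstein inequality (Maurer and Pontil 2009). What we add there is Kraft's inequality, and with it a bound on expected loss having leading constant one. For other penalties with these two properties, see Chatterjee and Barron (2014).

Lower bounds of order $V/\sqrt N$ for bounded dictionaries are classical (see Tsybakov 2003 for regression). Ours exploit sets the sample fails to visit, as do Bahadur and Savage (1956). Orlicz norms for log-densities, with $\psi$ exponential, are central in Pistone and Sempi (1995). We know of no earlier determination of the rates in Section 5.

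## 2. INFORMATION-THEORETIC VALIDITY OF EMPIRICAL WEIGHTS

Barron et al. represent $f$ by a random sum that is unbiased for $f$. The variance of the sum then appears in the normalizing constant, under an unknown distribution. We use a random product that is unbiased for $e^f$, so that the variance appears at the data points. The identity behind it is that of the Poisson estimator (Beskos et al. 2006). Factors $1+u$ give second-order bounds in a similar way in Cesa-Bianchi, Mansour and Stoltz (2007).

For $b>0$ let $G_b=\{1/((k+1)b):k=1,\dots,n\}$.

**Lemma 2.1.** *Suppose $|v_1|,\dots,|v_n|\le b$, $S^2=\sum_iv_i^2$ and $L\ge1/2$. Then some $\delta\in G_b$ satisfies*
$$\sum_i\big[\delta v_i-\log(1+\delta v_i)\big]+L\le\delta\big(\sqrt{2L}\,S+2Lb\big).$$

**Proof of Lemma 2.1:** Put $r_0=S/\sqrt{2L}\le b\sqrt n$. Choose $k\in\{1,\dots,n\}$ so that $r=kb$ lies in $[r_0,r_0+b]$, and let $\delta=1/(b+r)$. For $|u|\le\delta b$,
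$$u-\log(1+u)=\int_0^u\frac{t\,dt}{1+t}\le\frac{u^2}{2(1-\delta b)}=\frac{u^2}{2\delta r}.$$
So the left side of the claim is at most $\delta[S^2/(2r)+L(b+r)]$. The bounds on $r$ complete the proof.

**Theorem 2.2.** *Let $L=\log(2pn)$ and*
$$pen(\theta)=\sum_h|\theta_h|\big(\sqrt{2nL}\,\|h\|_n+2L\|h\|_\infty\big).$$
*For every probability measure $\nu$,*
$$
\int\sup_\theta\Big\{e^{-pen(\theta)}\prod_{i=1}^n\frac{e^{f_\theta(x_i)}}{\nu e^{f_\theta}}\Big\}\,d\nu^n\le4.\tag{4}
$$
*If the data are i.i.d. from any $P_*$ with density $p_*$, and $\hat f$ minimizes $\sum_i\log1/p_{f_\theta}(X_i)+pen(\theta)$, then*
$$
E\,d(p_*,p_{\hat f})\le\inf_\theta\Big\{D(p_*\|p_{f_\theta})+\sum_h|\theta_h|\Big(\sqrt{\tfrac{2L}n}\,\|h\|_{L_2(P_*)}+\tfrac{2L}n\|h\|_\infty\Big)\Big\}+\frac{4\log2}n.
$$

**Proof of Theorem 2.2:** We may assume that no $h$ is identically zero. List the $2pn=e^L$ functions $u=\pm\delta h$ with $h\in\mathcal H$ and $\delta\in G_{\|h\|_\infty}$. Each has $|u|\le1/2$. For a vector $m=(m_u)$ of nonnegative integers with sum $|m|$, put $g_m=\prod_u(1+u)^{m_u}$ and $q_m=g_m/\nu g_m$. Then
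$$\sum_me^{-L|m|}=(1-e^{-L})^{-e^L}\le4.$$

Fix the data and $\theta$. For each $h$ with $\theta_h\ne0$, apply Lemma 2.1 to the values of $\mathrm{sign}(\theta_h)h$ to obtain $\delta_h$. Set $u_h=\delta_h\mathrm{sign}(\theta_h)h$ and $t_h=|\theta_h|/\delta_h$, so that $f_\theta=\sum_ht_hu_h$.

Draw the $m_{u_h}$ independently from Poisson distributions with means $t_h$, and set the other coordinates to zero. Then $Eg_m=e^{f_\theta}$ pointwise, so $E\log\nu g_m\le\log\nu e^{f_\theta}$. Therefore
$$
\begin{aligned}
E\Big[\sum_i\log q_m(x_i)-L|m|\Big]&\ge\sum_ht_h\Big[\sum_i\log(1+u_h(x_i))-L\Big]-n\log\nu e^{f_\theta}\\
&\ge\sum_if_\theta(x_i)-pen(\theta)-n\log\nu e^{f_\theta}.
\end{aligned}
$$
Hence the integrand in (4) is at most $\sum_me^{-L|m|}\prod_iq_m(x_i)$, which proves (4).

Now take $d\nu$ proportional to $\sqrt{p_*}\,dP_0$. For every $f$,
$$\frac{(p_f/p_*)^{1/2}}{A(p_*,p_f)}\,dP_*=\frac{e^{f/2}}{\nu e^{f/2}}\,d\nu.$$
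Since $pen(\theta/2)=pen(\theta)/2$, inequality (4) gives
$$E\exp\tfrac12\Big\{n\,d(p_*,p_{\hat f})-\sum_i\log\frac{p_*(X_i)}{p_{\hat f}(X_i)}-pen(\hat\theta)\Big\}\le4.$$
Apply Jensen's inequality, bound the minimized criterion by its value at a fixed $\theta$, and use $E\|h\|_n\le\|h\|_{L_2(P_*)}$. This completes the proof.

## 3. LOWER BOUNDS ON RISK

We begin with a standard Bayes argument. Let $J$ be a random index of the target $p_J$. Let $J'$ be a draw from its posterior, conditionally independent of $J$ given the data. By Cauchy–Schwarz, any estimator has
$$E[A(p_J,\hat p)\mid\text{data}]\le\big\|E[\sqrt{p_J}\mid\text{data}]\big\|_{L_2(P_0)}=E[A(p_J,p_{J'})\mid\text{data}]^{1/2}.$$
Jensen's inequality then gives
$$
E\,d(p_J,\hat p)\ge-\log EA(p_J,p_{J'})\ge1-EA(p_J,p_{J'}).\tag{5}
$$

We apply this to the following family. The sample space consists of a point $o$ and the cube of $k\times r$ binary arrays $y$. Under $Q_0$ the entries of $y$ are independent Bernoulli($\rho$), with $0<\rho\le1/2$. For $\tau>0$ and $J\in\{1,\dots,r\}^k$, let $Q_J$ have density proportional to $\exp\{-\tau\sum_iy_{iJ_i}\}$ relative to $Q_0$. Thus one entry in each row is suppressed. For $0<\varepsilon\le1$ put
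$$P_J=(1-\varepsilon)\delta_o+\varepsilon Q_J,\qquad\sigma=\rho(1-e^{-\tau})^2.$$

**Lemma 3.1.** *If $r\ge64$ and $n\varepsilon\sigma\le\frac14\log r$, then every estimator has*
$$\max_JE_J\,d(p_J,\hat p)\ge\varepsilon\,\big(1-4/\sqrt r\big)\big(1-e^{-k\sigma/16}\big).$$

**Proof of Lemma 3.1:** Put $z=1-\rho+\rho e^{-\tau}\in[1-\rho,1]$. The chi-square divergence of a suppressed entry from an ordinary one, and their affinity $\alpha$, satisfy
$$\chi^2=\frac{\rho(1-\rho)(1-e^{-\tau})^2}{z^2}\le2\sigma,\qquad1-\alpha^2=\frac{\rho(1-\rho)(1-e^{-\tau/2})^2}{z}\ge\frac\sigma8.$$
Take $J$ uniform, and let $\Delta$ count the rows with $J_i\ne J_i'$. The right side of (5) is $\varepsilon(1-E\alpha^{2\Delta})$.

Condition on which observations fall in the cube, and let $m$ be their number. This information is independent of $J$. Given it, the rows with their indices are independent, and hence so are the events $\{J_i=J'_i\}$.

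Within one row, let $\Lambda_j$ be the likelihood ratio for suppression of entry $j$ against no suppression. With $E_0$ denoting expectation under no suppression, $E_0\Lambda_j^2=(1+\chi^2)^m$. The conditional probability that $J_i=J_i'$ is
$$\frac1rE_0\frac{\sum_j\Lambda_j^2}{\sum_j\Lambda_j}\le\frac1rE_0\Big(\sum_j\Lambda_j^2\Big)^{1/2}\le\Big(\frac{(1+\chi^2)^m}{r}\Big)^{1/2}.$$

Now $E(1+\chi^2)^m\le e^{2n\varepsilon\sigma}\le\sqrt r$. So with probability at least $1-4/\sqrt r$ the last display is at most $1/2$. On that event the conditional mean of $\alpha^{2\Delta}$ is at most $(1-\sigma/16)^k$. This completes the proof.

To write this family as a log-density model, take $P_0=(1-\pi)\delta_o+\pi Q_0$. The dictionary consists of $kr+1$ indicators: $h_0$ of the cube, and $h_{ij}$ of the arrays with $y_{ij}=1$. Then $P_J=P_{f_J}$ with
$$f_J=\theta_0h_0-\tau\sum_ih_{iJ_i}.$$
If $\pi=\varepsilon=1$ we take $\theta_0=0$. If $0<\pi\le\varepsilon\le1/2$, then $\theta_0$ solves $e^{\theta_0}z^k\pi/(1-\pi)=\varepsilon/(1-\varepsilon)$. Since $z\ge1-\rho\ge e^{-2\rho}$, in either case
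$$
0\le\theta_0\le\log(2\varepsilon/\pi)+2k\rho,\qquad P_0h_{ij}=\pi\rho,\qquad P_Jh_{iJ_i}\le2\varepsilon\rho e^{-\tau}.\tag{6}
$$
We shall also use the fact that $\sigma\ge0.9\rho$ when $\tau\ge3$.

**Theorem 3.2.** *Let $\psi$ be admissible with $\Psi(x)/x\to0$, as for any $L_q$ norm with $2\le q<\infty$. Let $p\ge2000n$ and $V>0$. Use either the weights $a_h=\|h\|_{\psi,P_f}$ or the weights $a_h=\|h\|_{\psi,P_0}$. There are a reference distribution and a dictionary of at most $p$ indicators for which every estimator has risk at least $1/8$ at some $f=f_\theta$ with $\sum_h|\theta_h|a_h\le V$.*

**Proof of Theorem 3.2:** Take $r=64$, $\rho=1/(2n)$, $k=26n$ and $\tau\ge3$. Lemma 3.1 gives risk at least $\varepsilon/4$. The condition on $\Psi$ says that $t/\psi^{-1}(e^t)\to0$ as $t\to\infty$.

For the first weights take $\pi=\varepsilon=1$. By (6) the weighted norm of $f_J$ is at most $k\tau/\psi^{-1}(e^\tau)$, which tends to zero as $\tau\to\infty$.

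For the second take $\varepsilon=1/2$ and $\tau=3$. The norm is at most $(\log1/\pi+26+3k)/\psi^{-1}(1/\pi)$, which tends to zero as $\pi\to0$. This completes the proof.

**Remark.** When the candidate equals the target, the weights suggested by Barron et al. are $\|h\|_{L_2(P_f)}$. The empirical weights have no larger expectation. So for $p\ge2000n$, neither choice admits a general bound of the form (1) with a remainder below $1/8$, whatever the multiplier and the estimator.

The same family shows that the extra term in Theorem 2.2 has the right order.

**Theorem 3.3.** *Assume (3), with $n$ sufficiently large. There are a reference distribution and a dictionary of at most $p$ indicators with the following property. If an estimator satisfies, for some $a,b\ge0$ and every $f=f_\theta$,*
$$E_f\,d(p_f,\hat p)\le\sum_h|\theta_h|\Big(\frac a{\sqrt N}\|h\|_{L_2(P_f)}+\frac bN\|h\|_\infty\Big)+\frac18,$$
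*then $b\ge c/\log(2+a)$, where $c>0$ is an absolute constant.*

**Proof of Theorem 3.3:** Take $\pi=\varepsilon=1$, $r=\lfloor\sqrt p\rfloor$, $\rho=(\log r)/(4n)$ and $k=\lceil13/\rho\rceil$. For large $n$ we have $k\le168N$ and $kr+1\le p$. For every $\tau\ge3$, Lemma 3.1 gives risk at least $1/4$.

Since $2\rho\le1/N$, the assumed bound and (6) imply
$$\tfrac18\le168\,\tau\,(ae^{-\tau/2}+b).$$
Take $\tau$ to be a large absolute multiple of $\log(2+a)$, so that the part involving $a$ is at most $1/16$. This completes the proof.

## 4. RISK BOUNDS WITHOUT SUPREMUM NORMS

We now give up on the region where the density exceeds a level $T>0$. In return, the supremum norm is replaced by a quantity that depends only on the tails of $h$ under $P_0$.

Discard terms that vanish $P_0$-almost everywhere, and adjoin the constant function $1$ to the dictionary. In this section and the next, $L=\log(6pn^3)$. Let $M_h>0$ be the smallest $M$ such that
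$$
T\,P_0(|h|-M)_+\le ML/n,\tag{7}
$$
and set $w_h=\sqrt{5nL}\,\|h\|_n+6LM_h$. Let $\hat g$ minimize, over $g=\sum_h\theta_hh$,
$$
\sum_i\log\big(1+Te^{-g(X_i)}\big)+nT\,P_0\log\big(1+e^g/T\big)+\sum_hw_h|\theta_h|.\tag{8}
$$
The criterion is convex and coercive. Its first two terms are those of logistic discrimination between the data and the reference, as in Gutmann and Hyvärinen (2012). The density estimate is formed by
$$\hat\eta=\frac{e^{\hat g}}{T+e^{\hat g}},\qquad\tilde p=\frac{\hat\eta}{P_0\hat\eta},\qquad\hat p=\Big(1-\frac1n\Big)\tilde p+\frac1n.$$

**Theorem 4.1.** *Let $n\ge2$ and suppose $\log p_*=\sum_h\theta_h^*h$, the constant term included. Put*
$$e_T=P_*\frac{p_*}{T+p_*},\qquad W=\sum_h|\theta_h^*|\Big(\sqrt{\tfrac{5L}n}\,\|h\|_{L_2(P_*)}+\tfrac{6L}nM_h\Big).$$
*With $U=(\sqrt{e_T}+\sqrt{2W})^2$ and $B=\log n+d(p_*,1)$,*
$$E\,d(p_*,\hat p)\le U+4BU^2+\frac2n+\frac B{n^2}.$$

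**Proof of Theorem 4.1:** Write $\eta=p_*/(T+p_*)$, so that $p_*(1-\eta)=T\eta$. At $\theta^*$, the partial derivative in $\theta_h$ of the first two terms of (8) is $-\xi_h$, where
$$\xi_h=\sum_iv(X_i)-nP_*v,\qquad v=h(1-\eta).$$

We first show that $|\xi_h|\le w_h$ for all $h$, except with probability $n^{-2}$. Fix $h$ and write $M=M_h$. By (7),
$$
P_*(|v|-M)_+\le P_*\big[(1-\eta)(|h|-M)_+\big]\le ML/n.\tag{9}
$$
Split $v=v'+v''$, with $v'=v1_{\{|v|\le2M\}}$. Let $S'$ and $S''$ be the Euclidean norms of the two vectors of sample values.

For each sign and each $\delta\in G_{2M}$, Markov's inequality gives
$$\sum_i\log(1\pm\delta v'(X_i))\le\pm n\delta P_*v'+L$$
except with probability $e^{-L}$. When all $2n$ of these hold, Lemma 2.1 yields
$$\Big|\sum_iv'(X_i)-nP_*v'\Big|\le\sqrt{2L}\,S'+4LM.$$

From (9), $nP_*|v''|\le2LM$ and $nP_*\{v''\ne0\}\le L$. The number of nonzero sample values of $v''$ therefore exceeds $3L$ with probability at most $e^{(e-1)L-3L}\le e^{-L}$. Otherwise $\sum_i|v''(X_i)|\le\sqrt{3L}\,S''$.

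Since $S'^2+S''^2\le n\|h\|_n^2$, these bounds and Cauchy–Schwarz give $|\xi_h|\le w_h$. The total probability of failure is at most $(p+1)(2n+1)e^{-L}\le n^{-2}$.

Next, on the good event, compare (8) at $\hat\theta$ and $\theta^*$. Its first term lies above its tangent at $\theta^*$. Its second term exceeds its tangent by exactly $nTP_0\,\mathrm{kl}(\eta,\hat\eta)$, where kl is Bernoulli divergence. Consequently
$$nTP_0\,\mathrm{kl}(\eta,\hat\eta)\le\sum_h\xi_h(\hat\theta_h-\theta^*_h)+\sum_hw_h(|\theta_h^*|-|\hat\theta_h|)\le2n\hat W,$$
where $\hat W=\frac1n\sum_hw_h|\theta_h^*|$.

We have $\mathrm{kl}(\eta,\hat\eta)\ge(\sqrt\eta-\sqrt{\hat\eta})^2$. Also $(\sqrt{p_*}-\sqrt{T\eta})^2\le p_*-T\eta=p_*\eta$. By the triangle inequality in $L_2(P_0)$,
$$\big\|\sqrt{p_*}-\sqrt{T\hat\eta}\big\|^2\le\hat U:=\big(\sqrt{e_T}+\sqrt{2\hat W}\big)^2.$$
The squared distance from the unit vector $\sqrt{p_*}$ to the line through $\sqrt{\hat\eta}$ is $1-A^2(p_*,\tilde p)$. Hence $1-A^2(p_*,\tilde p)\le\hat U$.

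If $\hat U\le1/2$, it follows that $d(p_*,\hat p)\le\hat U+\hat U^2+2/n$. In every case $\hat p\ge1/n$ gives $d(p_*,\hat p)\le B$. As $4B\ge1$, the loss is at most $\hat U+4B\hat U^2+2/n$ on the good event, and at most $B$ off it.

Finally, Minkowski's inequality gives $E\hat W^2\le W^2$, and then $E\hat U^2\le U^2$. This completes the proof.

We specialize to $f\in\mathcal F_\psi(V)$ under (3). Since $P_0f\le\log c_f\le P_ff$, the bounds (2) give $|\log c_f|\le V$ and $d(p_f,1)\le\log c_f-P_0f\le2V$. In particular the weighted norm, with the constant term included, is at most $2V$.

Choose $x\ge\sqrt N$ and set $T=\psi(x)L/n$. The last part of (2) gives $M_h\le x\|h\|_{\psi,P_0}$. For large $n$ we have $L\le3\log p$, and so
$$
W\le2V\big(\sqrt{30/N}+18x/N\big)\le48Vx/N.\tag{10}
$$
For $0<s<\log T-V$, we have $\eta\le e^{-s}$ unless $f>\log T-s-V$. Since $\|f\|_{\psi,P_f}\le V$,
$$
e_T\le e^{-s}+1\Big/\psi\Big(\frac{\log T-s-V}V\Big).\tag{11}
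$$
These bounds are uniform over the reference, the dictionary and the target. If $U$ is computed from their right sides, then
$$
R_n(\psi,V)\le U+O(U^2\log n+1/n).\tag{12}
$$

## 5. MINIMAX RISK FOR WEIGHTED ℓ₁ BALLS

To match (12), we choose the parameters of Section 3 so that the weights are small under both distributions. Fix a constant $K\ge13$. For $\varepsilon\le1/2$ and $\tau\ge3$ take
$$r=\lfloor\sqrt p\rfloor,\qquad\rho=\min\Big\{\frac12,\frac{\log r}{4n\varepsilon}\Big\},\qquad k=\lceil K/\rho\rceil,\qquad\pi=\varepsilon e^{-\tau}.$$
Then $k=O(1+N\varepsilon)=o(n)$, so $kr+1\le p$ for large $n$. By (6), every $f_J$ belongs to $\mathcal F_\psi(V)$ provided
$$
\frac{\tau+2K+2}{\psi^{-1}(1/\varepsilon)}+\frac{k\tau}{\psi^{-1}\big(e^\tau/(2\rho\varepsilon)\big)}\le V.\tag{13}
$$
When this holds, Lemma 3.1 gives
$$
R_n(\psi,V)\ge(1-o(1))(1-e^{-K/18})\,\varepsilon.\tag{14}
$$

**Theorem 5.1.** *Let $\psi(x)=x^q$ with $2\le q<\infty$, fix $V>0$, and assume (3). Then*
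$$R_n(\psi,V)=(1+o(1))\Big(\frac V{(q-1)\log N}\Big)^q.$$
*The same expression, with $\log n$ in place of $\log N$, is the minimax risk over $\mathcal F_\psi(V)$ when $P_0$ is uniform on $[0,1)$ and $\mathcal H$ consists of the indicators of dyadic intervals of length at least $n^{-q-1}$.*

**Proof of Theorem 5.1:** For the upper bound take $x=N/(\log N)^{q+1}$ and $s=(q+1)\log\log N$. Then $\log T=(q-1)\log N-O(\log\log N)$. The right side of (11) is asymptotic to the claimed expression, and that of (10) is of smaller order. Since $q\ge2$ and $\log N\asymp\log n$, the remainder in (12) is also of smaller order.

For the lower bound fix $0<\gamma<1$ and take
$$\varepsilon=\Big(\frac{\gamma V}{(q-1)\log N}\Big)^q,\qquad\tau=(q-1)\log N+\sqrt{\log N}.$$
The first term of (13) tends to $\gamma V$. Since $k=O(N)$ and $2\rho\varepsilon\le1/N$, the second is $O(\tau e^{-\sqrt{\log N}/q})$, which tends to zero. Thus (14) applies. Let $\gamma\uparrow1$ and $K\to\infty$.

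The dyadic dictionary has at most $2n^{q+1}$ members, so $\log N\sim\log n$ and the upper bound applies to it. For its lower bound keep the same $\varepsilon$, and now fix a power of two $r\ge2$. Let $k$ be the power of two in $[nr,2nr)$. Let $\mu$ be a power of two within a factor $2$ of $n^{1-q}e^{-\sqrt{\log n}}$.

Divide $I=[0,r\mu)$ into $k$ groups of $r$ dyadic cells of length $\mu/k$. For large $n$ these intervals belong to $\mathcal H$. Let $J$ select one cell in each group, and put
$$f_J=\tau\Big(1_I-\sum_{\text{unselected cells }C}1_C\Big).$$
The normalizer $1-\mu+\mu e^\tau$ does not depend on $J$. Choose $\tau$ so that the selected cells have total probability $\varepsilon$. Then $\tau\sim(q-1)\log n$.

Each unselected cell has probability at most $\mu/k$ under both distributions. The weighted norm is therefore at most
$$\tau(\varepsilon+r\mu)^{1/q}+kr\tau(\mu/k)^{1/q}\longrightarrow\gamma V.$$

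Take $J$ uniform. A given group receives no observation with probability at least $1-n/k\ge1-1/r$, and its selected cell then has a uniform posterior. So the number $\Delta$ of groups in which $J$ and $J'$ differ has mean at least $k(1-1/r)^2$. Direct calculation gives
$$1-A(p_J,p_{J'})=\frac\Delta k\,\varepsilon\,(1-e^{-\tau/2})^2.$$
Apply (5), and let $\gamma\uparrow1$ and $r\to\infty$. This completes the proof.

We turn to weights that control all moments.

**Theorem 5.2.** *Let $\psi$ be admissible, with $\Psi(x)/\log x\to\infty$. Suppose that for some $\beta\in[0,\infty]$,*
$$\frac{\Psi(c\Psi(x))}{\log x}\longrightarrow\beta\qquad\text{for every }c>0.$$
*Fix $V>0$ and assume (3). If $\beta\le1$, then*
$$R_n(\psi,V)=N^{-\beta/(1+\beta)+o(1)}.$$
*If $\beta>1$, then for all sufficiently large $n$, $R_n(\psi,V)$ lies between two absolute positive multiples of $V/\sqrt N$.*

**Proof of Theorem 5.2:** Take $x=N^{1/(1+\beta)}$ if $\beta\le1$, and $x=\sqrt N$ otherwise. Take $s=\log N$. Since $\Psi(x)/\log n\to\infty$, we have $\log T-s-V\ge\Psi(x)/2$ for large $n$. Thus (11) gives
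$$e_T\le\frac1N+\exp\big\{-\Psi\big(\Psi(x)/(2V)\big)\big\}.$$
If $\beta\le1$, this bound and (10) are both $N^{-\beta/(1+\beta)+o(1)}$. If $\beta>1$, this bound is $o(N^{-1/2})$, and (10) is $48V/\sqrt N$. The upper bounds follow from (12).

For the lower bound when $\beta\le1$, keep this $x$ and put $\tau=\Psi(x)$. Since $\log\tau=o(\Psi(\tau))$ and $\Psi(\tau)=O(\log x)$, we have $\tau=x^{o(1)}$. Take $K=13$ and
$$\varepsilon=\min\Big\{\frac x{N\tau^2},\ \frac1{\psi(4\tau/V)}\Big\}=N^{-\beta/(1+\beta)+o(1)}.$$
The first term of (13) is at most $V/4+o(1)$. Since $\psi^{-1}(e^\tau)=x$ and $k=O(1+x/\tau^2)$, the second is at most $k\tau/x\to0$. Now apply (14).

For $\beta>1$ we need the familiar bound for bounded dictionaries, which Lemma 3.1 also supplies. Take $\pi=\varepsilon=1$, $\rho=1/2$, $r=\lfloor\sqrt p\rfloor$, $\tau=\sqrt{(\log r)/(2n)}$ and $k=\lfloor V/\tau\rfloor$. Indicators have weight at most one, so $f_J\in\mathcal F_\psi(V)$. We have $n\sigma\le\frac14\log r$ and $k\sigma\sim V/(4\sqrt N)$, and $kr+1\le p$ for large $n$. The risk is therefore at least $(1-o(1))V/(64\sqrt N)$. This completes the proof.

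**Remarks.**

Weights of lognormal type, with $\Psi(x)\sim\log^2x$, have $\beta=0$. They control every moment under both distributions, yet no polynomial rate is possible. Weights with $\Psi(x)\sim x^a$ have $\beta=\infty$ for every $a>0$. They give the full rate when taken under both distributions. For $a<1$, Theorem 3.2 shows that under either distribution alone they do not even give uniform consistency.

Every $\beta\in(0,\infty)$ occurs, and hence so does every exponent between $0$ and $1/2$. Functional square roots of the exponential are classical (Kneser 1950), and an elementary one suffices here.

Put $\lambda(y)=\beta\log y$. Take $y_0$ so large that $\lambda'\le1/2$ and $e^{y/\beta}>y$ on $[y_0,\infty)$. Choose $y_1\in(y_0,e^{y_0/\beta})$ and set $y_{j+2}=e^{y_j/\beta}$. Let $\Phi$ be the increasing affine map of $[y_1,y_2]$ onto $[y_0,y_1]$. Extend it to successive intervals by $\Phi=\Phi^{-1}\circ\lambda$, and as a constant below $y_1$. For large arguments, $\Phi\circ\Phi=\lambda$ and $\Phi\circ\lambda=\lambda\circ\Phi$. Hence
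$$\beta\log\frac y{\Phi(y)}=\lambda(y)-\Phi(\lambda(y))\le\tfrac12\big(y-\Phi(y)\big).$$
Iterating the inequality shows that $y-\Phi(y)\to\infty$. The equality then gives $\Phi(y)/y\to0$, and so $\Phi(y)/\log y=\beta\Phi(y)/\Phi(\Phi(y))\to\infty$.

Away from the knots, $\Phi'(y)=\Phi'(\lambda(y))\Phi(y)/y$. Thus $\Phi'\to0$, and then $y\Phi'(y)/\Phi(y)\to0$. So $\Phi(cy)\sim\Phi(y)$ for every $c>0$. The function
$$\psi(x)=x\int_0^xe^{\Phi(y)}dy\Big/\int_0^1e^{\Phi(y)}dy$$
is admissible and has $\Psi\sim\Phi$. It satisfies the conditions of Theorem 5.2 with the given $\beta$.

## 6. A NOTE ON COMPUTATION

Both estimators in this paper come from convex programs, with weights computed from the sample and the reference distribution. The choices of $T$ in Section 5 do not require knowledge of $V$.

As $T\to\infty$, the unpenalized part of (8), less $n\log T$, tends to $-\sum_ig(X_i)+nP_0e^g$. This is the negative log-likelihood with a free normalizing constant; Fithian and Hastie (2013) discuss this limit. At the same time $M_h$ rises to the essential supremum of $|h|$, and we return to weights of the kind in Section 2. For $L_2$ weights, the exact minimax constant is attained by stopping at $T$ of order $N/(\log N)^6$.

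The estimate $\hat p$ need not belong to the family $\{p_f\}$. We have not determined whether an estimator within that family attains the constant in Theorem 5.1. At $\beta=1$ we have determined only the exponent of the rate.

## REFERENCES

Bahadur, R.R., and L.J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*. Vol. 27, pp. 1115-1122.

Barron, A.R., and T.M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*. Vol. 37, pp. 1034-1054.

Barron, A.R., C. Huang, J.Q. Li, and X. Luo (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere University Press.

Bertin, K., E. Le Pennec, and V. Rivoirard (2011). Adaptive Dantzig density estimation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. Vol. 47, pp. 43-74.

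Beskos, A., O. Papaspiliopoulos, G.O. Roberts, and P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society, Series B*. Vol. 68, pp. 333-382.

Bunea, F., A.B. Tsybakov, and M.H. Wegkamp (2007). Sparse density estimation with $\ell_1$ penalties. *Proceedings of COLT 2007*, pp. 530-543.

Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*. Vol. 66, pp. 321-352.

Chatterjee, S., and A.R. Barron (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.

Dudík, M., S.J. Phillips, and R.E. Schapire (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*. Vol. 8, pp. 1217-1260.

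Fithian, W., and T. Hastie (2013). Finite-sample equivalence in statistical models for presence-only data. *Annals of Applied Statistics*. Vol. 7, pp. 1917-1939.

Gutmann, M.U., and A. Hyvärinen (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research*. Vol. 13, pp. 307-361.

Huang, C., G.H.L. Cheang, and A.R. Barron (2008). Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries. Manuscript.

Kneser, H. (1950). Reelle analytische Lösungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. *Journal für die reine und angewandte Mathematik*. Vol. 187, pp. 56-67.

Maurer, A., and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *Proceedings of COLT 2009*.

Pistone, G., and C. Sempi (1995). An infinite-dimensional geometric structure on the space of all the probability measures equivalent to a given one. *Annals of Statistics*. Vol. 23, pp. 1543-1561.

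Tsybakov, A.B. (2003). Optimal rates of aggregation. *Proceedings of COLT 2003*, pp. 303-313.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics*. Vol. 36, pp. 614-645.
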